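# A Square-Root Law for Learning Juntas and Decision Trees under a Fixed Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $n$ input bits independently equals $1$ with a fixed probability $p$. How hard is it to learn an arbitrary function of $\log n$ of these bits from random examples? The known guarantee is $n^{O(\log n)}$ time. We show that, for almost every $p$, all such functions and all decision trees of depth $\log n$ are exactly learnable in time $n^{O(\sqrt{\log n})}$. This exponent is optimal for statistical query learners. Improving its order with any other algorithm would also improve the order of the exponent for juntas under the uniform distribution. No fixed bias does better in the statistical query model: every transcendental $p$ obeys the same law for infinitely many $n$, and every algebraic $p$ requires $n^{\Omega(\log n)}$. With $t\le\log n$ training domains of random biases, the exponent becomes $\sqrt{(\log n)/t}$. Finally, every fixed bias admits a learner for $k$-juntas that runs in time $n^{0.6k}\,\mathrm{poly}(n,2^k)$.

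## 1 Introduction

A $k$-junta is a Boolean function of $n$ bits that depends on at most $k$ of them. Under the uniform distribution, juntas can be learned in about $n^{0.6k}$ steps (Valiant 2015), and statistical query (SQ) learners need $n^{\Omega(k)}$ (Blum et al. 1994). Yet this difficulty looks fragile. If the target is fixed first and the input probabilities are then perturbed at random, logarithmic juntas and decision trees become learnable in polynomial time (Mossel, O'Donnell, and Servedio 2004; Kalai and Teng 2008). Distribution-specific PAC learning has the opposite order of quantifiers: the distribution is fixed, and the learner must succeed for every target. What, then, is the cost of learning under a fixed bias $p$?

Arpe and Mossel (2010) gave two partial answers. With $t$ domains whose biases are $\gamma$ apart, they learn $k$-juntas in time $n^{k/t}\,\mathrm{poly}(n,2^k,\gamma^{-k})$. With one domain, they show that for each $k$, all but finitely many biases permit time $G_p(k)\,\mathrm{poly}(n)$. They obtain no bound on $G_p$, so this second result gives no improvement at $k=\log n$. Their work leaves open the complexity under a given bias, the growth of $G_p$, and whether the exponent $k/t$ can be improved.

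We find that these questions are governed by how well the biases can be approximated by algebraic numbers. Our contributions are as follows.

- **Typical biases obey a square-root law.** From $t\le\log n$ typical domains, every depth-$k$ decision tree is learnable in time $\mathrm{poly}(n)\,2^{O(k\sqrt{(\log n)/t})}$.
- **The law is tight.** We prove a matching SQ lower bound for juntas, and a reduction from uniform-distribution junta learning that applies to all algorithms.
- **Fixed biases fall into two classes.** Logarithmic juntas have SQ complexity $n^{o(\log n)}$ if and only if $p$ is transcendental. For the explicit bias $1/\pi$, the complexity is $n^{(\log n)^{1/2+o(1)}}$.

## 2 Analytical Findings

### 2.1 Preliminaries

**Domains.** Let $\mu_p$ be the distribution on $\{0,1\}^n$ with independent coordinates of mean $p$. The learner draws examples $(x,f(x))$ from domains $\mu_{p_1},\dots,\mu_{p_t}$ that share a target $f:\{0,1\}^n\to\{0,1\}$. It must output a circuit for $f$ with probability at least $2/3$. The biases are known, so algorithms may read their digits and toss coins with probabilities computed from them.

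All biases lie in $[\alpha,1-\alpha]$ for a constant $\alpha>0$, on which implicit constants may depend. Logarithms are binary, and $\log^+=\max(\log,0)$. Throughout, $n\ge16$, $1\le k\le n^{1/3}$, and
$$L=\lceil\log n\rceil,\qquad 1\le t\le L,\qquad \lambda=\sqrt{L/t},\qquad b=\lceil\sqrt{tL}\,\rceil .$$
Thus $t\le b$, $\;b/t\le2\lambda$, and $L/b\ge\lambda/2$.

**Statistical queries.** An SQ learner (Kearns 1998) selects a domain and a function $\psi(x,y)\in[-1,1]$. It receives $\mathbb E\,\psi(x,f(x))$ up to an error $\tau\le1$. If it makes at most $q\ge1$ queries, its *cost* is $q/\tau^2$. The *SQ complexity* of a class is the least cost of learning it.

**Response curves.** The response curve of $\varphi:\{0,1\}^n\to\mathbb Z$ is the integer polynomial
$$R_\varphi(z)=\sum_x\varphi(x)\,z^{|x|}(1-z)^{n-|x|}.$$
For $z\in[0,1]$, it equals $\mathbb E_{\mu_z}\varphi$. The functions $\chi_S=\prod_{i\in S}\big((x_i-p)/\sqrt{p(1-p)}\big)$ form an orthonormal basis under $\mu_p$. Write $\hat f(S)=\mathbb E_{\mu_p}[f\chi_S]$. Taking the expectation of $f=\sum_S\hat f(S)\chi_S$ under $\mu_z$ gives the identity used by Arpe and Mossel:
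$$R_f^{(j)}(p)/j!=(p(1-p))^{-j/2}\sum_{|S|=j}\hat f(S).\tag{1}$$

**Size of a polynomial.** For nonzero $F=a\prod_i(z-\rho_i)\in\mathbb Z[z]$, the Mahler measure is $\mathsf M(F)=|a|\prod_i\max(1,|\rho_i|)$. We define the *size* of $F$ as
$$h(F)=\deg F+\log\mathsf M(F).$$
Size is additive over products. With $\|F\|_1$ denoting the sum of the absolute coefficients, we have $1\le\mathsf M(F)\le\|F\|_1\le2^{h(F)}$. "Irreducible" always means nonconstant and irreducible in $\mathbb Z[z]$.

### 2.2 Deductive Analysis

The following example motivates the results and is not used in their proofs.

**Example 1.** Let $f=x_1x_2\oplus x_3x_4\oplus\cdots\oplus x_{2m-1}x_{2m}$. Then
$$R_f(z)=\tfrac12-\tfrac12(1-2z^2)^m .$$
At $p=1/\sqrt2$, each product is a fair bit, and $f$ behaves like a parity under the uniform distribution.

The first observation concerns the learner. Reweighting examples from $\mu_p$ by bounded weights simulates any shift of $p$ by at most $1/n$. The learner therefore sees the response curve on a short window. In Example 1, the curve varies by only $O(1/n)^m$ on that window, because $p$ is a root of a polynomial of small size. Away from such roots, we will show that a much coarser view of the window determines the entire curve.

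The second observation concerns the adversary, who needs only bits that are fair to within $1/n$. Boolean functions of $B$ inputs have $2^{\Theta(B^2)}$ different response curves. One may therefore hope to meet $t$ constraints of accuracy $1/n$ once $B^2\approx t\log n$. A parity of $k/B$ such bits would cost $n^{\Omega(k/B)}=2^{\Omega(k\lambda)}$.

## 3 Theoretical Findings

The same two assumptions make both observations rigorous. They involve a parameter $A\ge1$.

**Assumption 1 (Separated domains).** For every $e$,
$$\sum_{e'\ne e}\log\frac{2}{|p_e-p_{e'}|}\le Ab .$$

**Assumption 2 (Distance from algebraic numbers).** Every irreducible $Q$ with $h(Q)\le9b$ satisfies
$$X(Q):=\sum_{e=1}^t\log^+\frac1{\min_{\rho:\,Q(\rho)=0}|p_e-\rho|}\le Ab\,h(Q).$$

**Remarks.** (a) Assumption 1 asks for enough shift between the domains, and it is vacuous when $t=1$. (b) Neither assumption involves $f$ or $k$. The target may therefore be chosen with full knowledge of the biases.

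**Proposition 1.** *Assumptions 1 and 2 hold in each of the following cases.*

1. *The biases are independent and uniform on a fixed interval $I\subseteq[\alpha,1-\alpha]$. Here $A$ depends only on $I$, and the assumptions hold with probability at least $1-2^{-b}$.*
2. *For $t=1$, almost every $p$, and all $n$, with $A$ depending only on $p$.*
3. *For $t=1$, every transcendental $p$, and infinitely many $n$, with $A=19$.*
4. *For $t=1$, $p=1/\pi$, and all $n$, with $A=O(\log^2L)$.*

All proofs are in the Appendix.

**Theorem 1.** *Under Assumptions 1 and 2, decision trees of depth $k$ are exactly learnable with running time and SQ cost*
$$\mathrm{poly}(n)\cdot2^{O(Ak\lambda)} .$$
*This remains true if Assumption 2 is weakened by capping each summand of $X(Q)$ at $L$.*

**Remarks.** (a) Every $k$-junta is a decision tree of depth $k$. (b) For $k=\log n$ and constant $A$, the exponent of $n$ is $O(\sqrt{k/t})$, compared with the exponent $k/t$ of Arpe and Mossel.

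**Theorem 2.** *Under Assumptions 1 and 2, the following hold for a constant $c=c(\alpha)>0$ and an integer $B=O(Ab)$.*

1. *The SQ complexity of $k$-juntas is at least $c\,n^{-1}2^{ck\lambda/A}$.*
2. *Suppose that $k\ge B$ and that $k$-juntas are learnable from these domains in time $T$. Then $\lfloor k/B\rfloor$-juntas on $\lfloor n/B\rfloor$ variables are learnable under the uniform distribution in expected time $T\cdot\mathrm{poly}(n)$. The reduction uses $\mathrm{poly}(B)$ bits of advice that do not depend on the target.*

**Remarks.** (a) For $k=\log n$ and $t$ random domains, the SQ complexity lies between $n^{\Omega(\lambda)-O(1)}$ and $n^{O(\lambda)}$. Hence $\Theta(\log n)$ random domains are necessary and sufficient for polynomial cost. (b) For almost every $p$, an $n^{o(\sqrt{\log n})}$-time learner for $(\log n)$-juntas would learn $m$-juntas on $N$ uniform bits in time $N^{o(m)}$, where $m=\Theta(\sqrt{\log N})$.

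An algebraic bias violates Assumption 2 for all large $n$, and its behavior is different.

**Theorem 3.** *Let $p\in(0,1)$ be algebraic, and let constants depend on $p$. Under $\mu_p$, $k$-juntas are learnable in time $n^{0.6k}\,\mathrm{poly}(n,2^k)$. For all sufficiently large $k$, their SQ complexity is $n^{\Omega(k)}$.*

**Limitations of Theorems.** (a) The unconditional lower bounds concern SQ learners. (b) Exponents are determined up to constant factors. (c) For exceptional transcendental biases, the bounds need not match at every $n$. (d) All coordinates within a domain have the same bias, and trees are measured by depth.

Together, the theorems classify the fixed biases.

**Corollary 1.** *Fix $p\in(0,1)$ and let $k=\lfloor\log n\rfloor$. Under $\mu_p$, the SQ complexity of $k$-juntas, and also that of depth-$k$ decision trees, is as follows.*

| Bias | SQ complexity |
|---|---|
| every algebraic $p$ | $n^{\Theta(\log n)}$ |
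| every transcendental $p$ | $n^{o(\log n)}$, and $n^{\Theta(\sqrt{\log n})}$ for infinitely many $n$ |
| almost every $p$ | $n^{\Theta(\sqrt{\log n})}$ |
| $p=1/\pi$ | $n^{(\log n)^{1/2+o(1)}}$ |

*For general $k$, every fixed $p$ permits learning $k$-juntas in time $n^{0.6k}\,\mathrm{poly}(n,2^k)$. Almost every $p$ permits time and SQ cost $2^{O(k^2)}\,\mathrm{poly}(n)$. For almost every $p$, any SQ cost bound of the form $G(k)\,\mathrm{poly}(n)$ has $G(k)=2^{\Omega(k^2)}$.*

## 4 Related Works

**Learning methods.** Ehrenfeucht and Haussler (1989) learn depth-$k$ trees in time $n^{O(k)}$ under any distribution. The closest work to ours is that of Arpe and Mossel (2010), who find relevant variables by counting the roots of $R_f'$. Hellerstein et al. (2009) also use several product distributions to find relevant variables. Kalai, Samorodnitsky, and Teng (2009) learn logarithmic-depth trees when the common bias varies over an interval from example to example. Our passage from response curves to the target follows their approach of extrapolating in the bias. Theorem 1 adds a way to recover these curves from as little as one fixed bias. The search procedure in Theorem 3 is the aggregation method of Valiant (2015).

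**Favorable distributions.** Kalai and Teng (2008), Chandrasekaran and Klivans (2025), and Cornacchia, Mikulincer, and Mossel (2025) randomize the distribution after the target is fixed. Medvedev et al. (2026) design the training distribution for the class. In our setting the distributions are given, and the target is chosen last.

**Arithmetic tools.** We use Dirichlet's box principle, the discriminant method for separating roots (Mahler 1964), and standard counting arguments from metric number theory (Bugeaud 2004). The proof of Proposition 1(3) is the argument behind Gelfond's (1960) transcendence criterion. Recovering integer polynomials from numerical data by lattice reduction goes back to Kannan, Lenstra, and Lovász (1988). Our nearly fair bit adds an arithmetic correction to the procedure of von Neumann (1951). Feldman et al. (1993) study exact bounded-time simulation with specially chosen coins.

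## 5 Conclusion

Under a typical fixed bias, logarithmic juntas are substantially easier for SQ learners than under the uniform distribution, but their cost remains superpolynomial. The exponent is of order $\sqrt{\log n}$, and $t$ randomly shifted domains divide it by $\sqrt t$. It remains open to find the leading constant in the exponent, even for $p=1/3$, and to obtain an analogous law when the coordinates have different biases.

## Appendix

### A.1 Lemmas

Lemmas 1–3 are published results. The others are proved after the theorems.

**Lemma 1 (Babai 1986).** *Given a basis of an integer lattice of rank $d$ and a rational target, one can find in polynomial time a lattice point whose distance to the target is at most $2^{d/2}$ times the minimum.*

**Lemma 2 (Kuperberg, Lovett, and Peled 2017, Theorem 1.4).** *There is an absolute constant $c_0$ with the following property. Let $1\le s\le j\le k$. Suppose that $a$ is an integer, that $a\binom ji/\binom ki$ is an integer for $1\le i\le s$, and that*
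$$\min\Big\{a,\tbinom kj-a\Big\}\ge(c_0k/s)^{c_0s}.$$
*Then there is a family of $a$ distinct $j$-subsets of $[k]$ such that, for each $i\le s$, all $i$-subsets of $[k]$ lie in equally many members.*

**Lemma 3 (Nesterenko and Waldschmidt 1996).** *There is an absolute constant $C$ such that every nonzero $P\in\mathbb Z[z]$ with $\deg P\le d$ and $\|P\|_1\le H$, where $d\ge1$ and $H\ge3$, satisfies*
$$\log\frac1{|P(\pi)|}\le Cd(\log H+d\log d)(1+\log d).$$

**Lemma 4 (after Blum et al. 1994).** *Suppose that $M$ distinct Boolean functions have equal means and are pairwise uncorrelated under a distribution $\mu$. Then their SQ complexity under $\mu$ is at least $M/3$.*

**Lemma 5.** *Under Assumptions 1 and 2, the following hold. Part (a) needs only the capped form of Assumption 2.*

*(a) Every nonzero $F\in\mathbb Z[z]$ satisfies*
$$\frac1t\sum_e\int_0^{2\pi}\log\big|F(p_e+2^{-L}\mathrm e^{\mathrm i\theta})\big|\,\frac{d\theta}{2\pi}\ge-8A\lambda\,h(F).$$

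*(b) Every irreducible $Q$ with $h(Q)\le9b$ satisfies $\sum_e\log^+(1/|Q(p_e)|)\le7Ab\,h(Q)$.*

**Lemma 6.** *Suppose that the hypotheses of Theorem 1 hold, and let $D\ge1$. Let $\psi$ be a known integer-valued function with $|\psi|\le2^{O(D)}$, and put $\varphi(x)=\psi(x,f(x))$. Suppose that $\deg R_\varphi\le D$ and $\|R_\varphi\|_1\le2^D$. Then $R_\varphi$ can be computed exactly from $2t(D+1)$ statistical queries of tolerance $2^{-O(AD\lambda)}$, in additional time $\mathrm{poly}(n,A,D)$.*

**Lemma 7.** *Under Assumptions 1 and 2, there are $B=O(Ab)$ and a function $g:\{0,1\}^B\to\{0,1\}$, computed by a circuit of size $\mathrm{poly}(B)$, such that $|R_g(p_e)-\frac12|\le2^{-L}$ for every $e$.*

**Lemma 8.** *Let $p\in(0,1)$ be algebraic. For all large $k$, there are $s=\Omega_p(k)$ and a nonconstant $f:\{0,1\}^k\to\{0,1\}$ such that $\hat f(S)=0$ under $\mu_p$ whenever $1\le|S|\le s$.*

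### A.2 Proofs

#### Proof of Proposition 1

(1) For $p$ uniform on $I$, we have $\mathbb E|p-\rho|^{-1/2}\le c_I$ uniformly in $\rho\in\mathbb C$. For an irreducible $Q$ of degree $d$ and size $h$, independence gives
$$\mathbb E\,2^{X(Q)/2}\le(1+dc_I)^t\le2^{cbh},$$
where $c$ depends only on $I$. By Markov's inequality,
$$\Pr[X(Q)>Abh]\le2^{-(A/2-c)bh}.$$

For an integer $1\le j\le9b$, the number of polynomials with size in $[j,j+1)$ is at most $(2^{j+2}+1)^{j+1}\le2^{8j^2}\le2^{72bj}$. A union bound shows that Assumption 2 fails with probability at most $2^{-b-1}$ if $A$ is a large enough constant.

Conditioning on $p_e$ and using the same exponential moment, Assumption 1 fails with probability at most $t(\sqrt2c_I)^{t-1}2^{-Ab/2}$. Since $t\le b$, this is also at most $2^{-b-1}$ for large $A$.

(2) For $t=1$, the assumptions depend on $n$ only through $b$. By part (1) and the Borel–Cantelli lemma, almost every $p\in I$ satisfies them for all large $b$. The remaining values of $b$ involve finitely many polynomials. For transcendental $p$, enlarging $A$ covers them. Finally, $(0,1)$ is a countable union of closed subintervals.

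(3) Suppose that Assumption 2 fails with $A=19$ for all large $b$. Choose an irreducible $Q_b$ of size $h_b\le9b$ with a root $\rho_b$ such that $|p-\rho_b|<2^{-19bh_b}$.

If $Q_b\ne\pm Q_{b+1}$, their resultant is a nonzero integer. In its product formula, bound every factor except $|\rho_b-\rho_{b+1}|$ using
$$|\rho-\rho'|\le2\max(1,|\rho|)\max(1,|\rho'|).\tag{2}$$
With $u=\min(h_b,h_{b+1})\ge1$, this gives
$$1\le|\rho_b-\rho_{b+1}|\,2^{h_bh_{b+1}}<2^{1-19bu}\,2^{18bu}\le1,$$
a contradiction. Hence $Q_b$ is eventually constant up to sign. Since $\rho_b\to p$, the number $p$ is one of its roots, contrary to transcendence. Thus infinitely many $b$ satisfy the assumption, and each large $b$ occurs at $n=2^{b^2}$.

(4) Let $Q$ be irreducible of degree $d$ and size $h\le9b$. Applying Lemma 3 to $z^dQ(1/z)$ gives $\log(1/|Q(1/\pi)|)\le O(h^2\log^2(2h))$. By (2), every root $\rho$ satisfies $|Q(1/\pi)|\le2^h|1/\pi-\rho|$. Therefore
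$$X(Q)=O(h^2\log^2(2h))=O(\log^2L)\,bh.\qquad\square$$

#### Proof of Theorem 1

Write $x^S=\prod_{i\in S}x_i$, and let $1_S$ be the indicator vector of $S$. Expanding the leaves of the tree shows that $f$ is a multilinear integer polynomial of degree at most $k$. Its absolute coefficients sum to at most $4^k$.

The learner maintains a sum $\tilde f$ of some of the terms of $f$, initially zero. Put $\Delta=f-\tilde f$. For $|S|\le k$, the response curves of $\Delta x^S$ and $\Delta^2x^S$ have degree at most $3k$ and coefficient norm at most $16^k$. Lemma 6 with $D=4k$ computes them exactly. Consider
$$H_S(z):=R_{\Delta^2x^S}(z)=\sum_{x\ge1_S}\Delta(x)^2z^{|x|}(1-z)^{n-|x|}.$$
If $H_\emptyset=0$, then $\tilde f=f$ and the learner stops.

Otherwise, note that the weights $\Delta(x)^2$ are nonnegative. The order of $H_S$ at zero is therefore the least Hamming weight of a point $x\ge1_S$ with $\Delta(x)\ne0$. In particular, the order $w$ of $H_\emptyset$ is the least degree of a term of $\Delta$, so $w\le k$.

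Starting from $S=\emptyset$, repeatedly add an index $i\notin S$ for which $H_{S\cup\{i\}}$ has order $w$. Such an index exists as long as $|S|<w$. At the end, $|S|=w$ and $\Delta(1_S)\ne0$. By the minimality of $w$, the value $\Delta(1_S)$ is the coefficient of $x^S$ in $\Delta$. It is also the coefficient of $z^w$ in $R_{\Delta x^S}$. The learner reads it off and adds this term to $\tilde f$.

There are at most $4^k$ rounds, each with $O(nk)$ calls to Lemma 6. This proves the SQ bound. Answering the queries by empirical means, with Hoeffding's inequality and a union bound, proves the time bound. $\square$

#### Proof of Theorem 2

Take $g$ and $B$ from Lemma 7. If $k<B$, then $k\lambda/A=O(L)$, and part (1) is trivial for small $c$. Assume $k\ge B$, and set $N=\lfloor n/B\rfloor$ and $m=\lfloor k/B\rfloor$.

Split $x$ into $N$ blocks $x^1,\dots,x^N$ of length $B$, plus unused coordinates. Let $U(x)=(g(x^1),\dots,g(x^N))$. If $f_0$ is an $m$-junta, then $f_0\circ U$ is a $k$-junta. Under $\mu_{p_e}$, the law of $U$ has a density $\omega_e$ with respect to the uniform distribution, and
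$$\omega_e\le(1+2/n)^N<8 .$$

For part (2), take a uniform example $(u,f_0(u))$ and accept it with probability $\omega_e(u)/8$. Then sample $x\sim\mu_{p_e}$ conditionally on $U(x)=u$, one block at a time. Each block needs $O(1)$ expected trials. The result is an exact example for $f_0\circ U$ from domain $e$. A circuit for $f_0\circ U$ gives one for $f_0$ by substituting fixed preimages of $0$ and $1$ under $g$. The advice consists of these preimages and the circuit for $g$.

For part (1), a query $\psi$ to domain $e$ has expectation equal to $8$ times that of the uniform-distribution query
$$\psi'(u,y)=\tfrac18\,\omega_e(u)\,\mathbb E_{\mu_{p_e}}[\psi(x,y)\mid U(x)=u]\in[-1,1].$$
This simulation multiplies the cost by $64$. Apply Lemma 4 to the parities of $m$ of the $N$ bits. The original cost is at least $\binom Nm/192$, and
$$\binom Nm\ge\Big(\frac n{2k}\Big)^m\ge n^{k/(6B)}=2^{\Omega(k\lambda/A)}.\qquad\square$$

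#### Proof of Theorem 3

*Lower bound.* Take $f$ and $s$ from Lemma 8. Choose a prime $P\in[n/(2k),n/k]$, so that $P\ge k$. Evaluate the polynomials over $\mathbb F_P$ of degree at most $s$ at $k$ fixed points. Their graphs give $P^{s+1}$ subsets of $[k]\times\mathbb F_P$, each of size $k$, with pairwise intersections of size at most $s$.

Embed this ground set in $[n]$ and place a copy of $f$ on each subset. No two copies have a nonzero Fourier coefficient at the same nonempty set, so they are uncorrelated. Being nonconstant, they are also distinct. Lemma 4 gives cost at least $P^{s+1}/3=n^{\Omega(k)}$.

*A nonzero coefficient of low degree.* The upper bound for $p=1/2$ is due to Valiant (2015). After complementing the inputs if necessary, we may therefore assume $p<1/2$.

Let $f$ be a nonconstant $k$-junta. Then $R_f$ is nonconstant, since $R_f(0)\in\{0,1\}$ and $0<R_f(p)<1$. Let $m\ge0$ be the multiplicity of $p$ as a root of $R_f'$. If $p$ is irrational, its minimal polynomial has degree at least two, so $m\le k/2$.

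If $p=a/q$ in lowest terms, Gauss's lemma gives $R_f'=(qz-a)^mG$ with $0\ne G\in\mathbb Z[z]$. We average logarithms over the circle $z=2+\mathrm e^{\mathrm i\theta}$. The average of $\log|G|$ is $\log\mathsf M(G(2+\cdot))\ge0$. The average of $\log|qz-a|$ is $\log(2q-a)\ge\log5$.

On the other hand, $R_f'$ is the sum of the response curves of the discrete partial derivatives of $f$. Hence $|R_f'(z)|\le k(|z|+|1-z|)^{k-1}$. By Cauchy–Schwarz,
$$(|z|+|1-z|)^2\le\tfrac32|z|^2+3|1-z|^2=13.5+12\cos\theta\le10\,|1+0.6\,\mathrm e^{\mathrm i\theta}|^2 .$$
The average of $\log|1+0.6\,\mathrm e^{\mathrm i\theta}|$ is zero, so $m\log5\le\log k+\frac k2\log10$.

In both cases, (1) gives a set $S^*$ with $\hat f(S^*)\ne0$ and
$$s:=|S^*|=m+1\le0.716k+\log k+1 .$$
Each $\hat f(S)/(p(1-p))^{|S|/2}$ is the value at $p$ of an integer polynomial of size $O(k)$. By Liouville's inequality, every nonzero coefficient has absolute value at least $\gamma=2^{-O(k)}$.

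*Finding a relevant variable.* Try every $s$ up to this bound. Assign each variable at random to one of two sides. List the $\lceil s/2\rceil$-subsets of the first side and the $\lfloor s/2\rfloor$-subsets of the second. With probability at least $1/(s+1)$, the set $S^*$ is a union of one set from each list.

Let $\Gamma=\lceil n^{\lceil s/2\rceil/3}\rceil$. Divide each list into at most $\Gamma^2$ groups of at most $\Gamma$ sets. Let $u_i$ and $v_j$ be the sums of the functions $\chi_S$ over the groups on the two sides, with independent random signs. Consider the two groups that contain the parts of $S^*$. Whatever the other signs are, at least one of the four choices of signs for those parts gives $|\mathbb E[fu_iv_j]|\ge\gamma$.

The two sides are independent, so $\mathbb E[(fu_iv_j)^2]\le\Gamma^2$ for all $i,j$. Medians of $O(k\log n)$ empirical means, each over $O(\Gamma^2/\gamma^2)$ examples, estimate all $\mathbb E[fu_iv_j]$ within $\gamma/3$ with high probability. Evaluating the group sums takes time $\Gamma^5\,\mathrm{poly}(n,2^k)$. Computing the means takes $\mathrm{poly}(n,2^k)$ products of $\Gamma^2\times\Gamma^2$ matrices. This meets the same bound, because the matrix multiplication exponent is below $2.5$.

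An estimate exceeding $\gamma/2$ in absolute value identifies at most $\Gamma^2$ sets, one of which has a nonzero coefficient. We find such a set by direct estimation, and all its variables are relevant. After $\mathrm{poly}(k)$ repetitions, the search succeeds with probability at least $1-1/(10k)$, in time
$$n^{5(0.716k+\log k)/6}\,\mathrm{poly}(n,2^k)\le n^{0.6k}\,\mathrm{poly}(n,2^k).$$

Finally, we use the reduction of Mossel, O'Donnell, and Servedio (2004). Filter the examples by each assignment to the variables found so far, at overhead $2^{O(k)}$. Test each restriction for constancy, and apply the search to a nonconstant one. After at most $k$ searches, all restrictions are constant and give the truth table. $\square$

#### Proof of Corollary 1

For $t=1$, the capped form of Assumption 2 holds for every $p$ with $A=b$. Theorem 1 then gives cost $n^{O(k)}$.

Now let $p$ be transcendental and fix $h_0$. For polynomials of size at least $h_0$, the capped value of $X(Q)$ is at most $Lh(Q)/h_0$. There are finitely many smaller polynomials, and each has finite $X(Q)$. As $h_0$ is arbitrary, the capped assumption holds with $A=o(\sqrt L)$. Theorem 1 gives time and cost $\mathrm{poly}(n)\,n^{o(1)k}$, uniformly in $k$. Together with Theorem 3, this proves the $n^{0.6k}$ claim for every $p$.

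The remaining entries of the table follow from Proposition 1 and Theorems 1–3.

For almost every $p$, the inequality $k\sqrt L\le k^2+L$ gives the bound $2^{O(k^2)}\,\mathrm{poly}(n)$. Conversely, suppose that cost $G(k)n^C$ is achievable. Theorem 2 at $n=2^L$ gives
$$\log G(k)\ge ck\sqrt L/A-(C+1)L-O(1).$$
Taking $L=\lceil\delta^2k^2\rceil$ for a small constant $\delta>0$ gives $\log G(k)=\Omega(k^2)$. $\square$

#### Proof of Lemma 4

Let $\bar y$ be the common mean of $f_1,\dots,f_M$. Write a query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le2$. Its *reference answer* is $\mathbb E\psi_0+\bar y\,\mathbb E\psi_1$, and the oracle gives this answer whenever it is valid.

For target $f_i$, the error of the reference answer is $|\mathrm{Cov}(\psi_1,f_i)|$. Since $\mathrm{Var}(f_i)\le1/4$, Bessel's inequality gives $\sum_i\mathrm{Cov}(\psi_1,f_i)^2\le1$. The reference answer is thus invalid for at most $\tau^{-2}$ targets.

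For each fixed random seed, all but $q/\tau^2$ targets produce the same transcript, so at most $q/\tau^2+1$ targets are learned. Averaging over seeds gives $2M/3\le q/\tau^2+1\le2q/\tau^2$. $\square$

#### Proof of Lemma 5

Let $Q$ be irreducible, with leading coefficient $a$, roots $\rho_1,\dots,\rho_d$, and size $h$. Its discriminant is a nonzero integer, so $|a|^{2d-2}\prod_{i\ne i'}|\rho_i-\rho_{i'}|\ge1$. Together with (2), this gives
$$\sum_{i\ne i'}\Big(1+\log^+\frac1{|\rho_i-\rho_{i'}|}\Big)\le2d(d-1)+2(d-1)\log\mathsf M(Q)\le2h^2.\tag{3}$$

For $J\in\{L,\infty\}$, put $\kappa_{ei}=\min\{J,\log^+(1/|p_e-\rho_i|)\}$, and define
$$\Sigma_J=\sum_{e,i}\kappa_{ei},\qquad X_J=\sum_e\max_i\kappa_{ei}.$$
We bound $\Sigma_J$ when $X_J$ is finite. For integers $1\le j\le J$, let $N_{ej}$ count the roots within $2^{-j}$ of $p_e$. Let $T_{ej}$ count the biases within $2^{1-j}$ of $p_e$, including $p_e$ itself. Let $\mathcal I$ be the set of pairs $(e,j)$ with $N_{ej}\ge1$. Then $|\mathcal I|\le X_J$, and
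$$\Sigma_J\le td+\sum_{\mathcal I}N_{ej}\le bh+X_J+\sum_{\mathcal I}(N_{ej}-1).$$

Assumption 1 gives $\sum_{\mathcal I}T_{ej}\le X_J+Atb\le X_J+Ab^2$.

Next, suppose that a pair of roots lies in exactly $v\ge1$ of the $t$ discs of radius $2^{-j}$. The two roots are then within $2^{1-j}$ of each other, and each of these discs has $T_{ej}\ge v$. Summing over ordered pairs and over $j$, inequality (3) yields
$$\sum_{\mathcal I}\frac{N_{ej}(N_{ej}-1)}{T_{ej}}\le2h^2 .$$
By Cauchy–Schwarz,
$$\Sigma_J\le bh+X_J+h\sqrt{2(X_J+Ab^2)}.\tag{4}$$

(a) We always have $X_L\le tL\le b^2$. We also have $X_L\le Abh$: this is the capped assumption if $h\le9b$, and it follows from $X_L\le b^2$ otherwise. Hence (4) gives $\Sigma_L\le4Abh$.

By Jensen's formula, the average of $\log|Q|$ on the circle around $p_e$ equals
$$\log|a|+\sum_i\log\max(2^{-L},|p_e-\rho_i|).$$
The sum of these averages over $e$ is at least $-\Sigma_L$. Since $b/t\le2\lambda$, part (a) holds for $Q$. It also holds for nonzero integer constants, and both sides are additive over factorizations.

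(b) Here $X_\infty\le Abh\le9Ab^2$, so (4) gives $\Sigma_\infty\le7Abh$. Since $|a|\ge1$, the sum in part (b) is at most $\Sigma_\infty$. $\square$

#### Proof of Lemma 6

Let $z_{ej}=p_e+2^{-L}\mathrm e^{2\pi\mathrm ij/(D+1)}$ for $0\le j\le D$. Then
$$R_\varphi(z_{ej})=\mathbb E_{\mu_{p_e}}\bigg[\varphi(x)\Big(\frac{z_{ej}}{p_e}\Big)^{|x|}\Big(\frac{1-z_{ej}}{1-p_e}\Big)^{n-|x|}\bigg].$$
The weight has modulus at most $(1+1/(\alpha n))^n\le\exp(1/\alpha)$. Let $K$ be an integer to be chosen. Two queries of tolerance $2^{-O(D)}/K$ give an estimate $y_{ej}$ of $R_\varphi(z_{ej})$, with rational real and imaginary parts and error at most $1/K$.

For $F=\sum_{i\le D}F_iz^i\in\mathbb Z[z]$, define an integer vector $\Phi(F)$ in two parts. The first consists of $t$ copies of the coefficient vector. The second consists of the real and imaginary parts of $\sum_iF_i[Kz_{ej}^i]$ for all $e,j$, where brackets denote a Gaussian integer within distance $1$. Each such sum differs from $KF(z_{ej})$ by at most $\|F\|_1$.

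The image of $\Phi$ is a lattice of rank $D+1$. The point $\Phi(R_\varphi)$ is within $\sqrt t\,2^{O(D)}$ of the target $(0,(Ky_{ej})_{e,j})$. Lemma 1 therefore finds a polynomial $\tilde R$ such that $F=\tilde R-R_\varphi$ satisfies $\|\Phi(F)\|_2\le\sqrt t\,2^{O(D)}$. It follows that
$$\|F\|_1\le2^{O(D)},\qquad\frac1{t(D+1)}\sum_{e,j}|F(z_{ej})|^2\le2^{O(D)}K^{-2},$$
with constants independent of $K$.

Since $\deg F\le D$, this average equals the average of $|F|^2$ over the $t$ full circles. Suppose that $F\ne0$. Then $h(F)=O(D)$. By Lemma 5(a) and the concavity of the logarithm, the average is at least $2^{-16A\lambda h(F)}$. This is impossible when $K=2^{\lceil CAD\lambda\rceil}$ for a large constant $C$. Hence $\tilde R=R_\varphi$. $\square$

#### Proof of Lemma 7

*Step 1: the box principle.* Let $\ell\ge2$ be an integer, and let $y_1,\dots,y_t\ge0$ satisfy
$$\sum_ey_e+2t\ell<\ell^2.\tag{5}$$
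There are $2^{\ell^2}$ polynomials of degree below $\ell$ with coefficients in $\{0,\dots,2^\ell-1\}$. Their value vectors at $p_1,\dots,p_t$ lie in $[0,\ell2^\ell)^t$. This set is covered by at most $\prod_e2^{2\ell+y_e}<2^{\ell^2}$ boxes with side lengths $2^{-y_e}$. Subtracting two polynomials in the same box gives a nonzero $P\in\mathbb Z[z]$ with
$$\deg P<\ell,\qquad h(P)\le3\ell,\qquad|P(p_e)|\le2^{-y_e}\ \text{ for all }e.$$

*Step 2: removing common roots.* Apply Step 1 with $3b$ in place of $\ell$ and with $y_e=L$. Condition (5) holds because $tL+6tb\le7b^2$. We obtain a polynomial $P_0$ with $h(P_0)\le9b$ and $|P_0(p_e)|\le2^{-L}$. It is necessarily nonconstant.

From now on, let $\ell=\lceil24Ab\rceil$. For each irreducible factor $Q$ of $P_0$, apply Step 1 with
$$y_e=L+\frac{3\ell}{h(Q)}\log^+\frac1{|Q(p_e)|}.$$
By Lemma 5(b), the left side of (5) is at most $b^2+21Ab\ell+2b\ell<\ell^2$. Write the resulting polynomial as $Q^mP_Q$, where $P_Q\in\mathbb Z[z]$ and $Q\nmid P_Q$. Additivity of size gives $m\le3\ell/h(Q)$ and $h(P_Q)\le3\ell$. The choice of $y_e$ then gives $|P_Q(p_e)|\le2^{-L}$.

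Let $\mathcal P$ consist of $P_0$ and all the $P_Q$. Its members have no common complex root. Each has degree below $\ell$, coefficient norm at most $2^{3\ell}$, and absolute value at most $2^{-L}$ at every $p_e$.

*Step 3: rounding.* We claim that the shifts $z^iP$ of degree below $2\ell$, with $P\in\mathcal P$, span all real polynomials of degree below $2\ell$. Indeed, a generic real combination $P_*$ of the $P_Q$ is coprime to $P_0$. Given $W$ of degree below $2\ell$, choose $G$ with $\deg G<\deg P_0$ and $GP_*\equiv W\pmod{P_0}$. Both $GP_*$ and $W-GP_*$ lie in the stated span.

Select a basis of $2\ell$ shifts, and round the coordinates of $W$ in this basis to the nearest integers. We obtain $V\in\mathbb Z[z]$ of degree below $2\ell$ with
$$\|V-W\|_1\le\ell2^{3\ell},\qquad|V(p_e)-W(p_e)|\le\ell2^{-L}\ \text{ for all }e.\tag{6}$$

*Step 4: the bit.* Let $r=5\ell$. Take $O(\ell)$ pairs of input bits, and let $\mathcal S$ be the event that at least $r$ pairs are unequal. By a Chernoff bound, we can arrange that $\sigma_e:=\Pr_{\mu_{p_e}}[\mathcal S]\ge1-2^{-2r}$ for every $e$. Conditionally on $\mathcal S$, the orientations of the first $r$ unequal pairs encode a uniform integer $\xi\in\{0,\dots,2^r-1\}$.

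Let $W$ be the polynomial of degree below $t$ with
$$W(p_e)=2^{r-1}(1/\sigma_e-1)\in[0,2^{-r}].$$
By Assumption 1, each Lagrange basis polynomial has coefficient norm at most $2^{Ab}$. Thus $\|W\|_1\le t2^{Ab-r}\le1$. Take $V=\sum_jV_jz^j$ as in (6), so that $\|V\|_1\le2^{r-1}$.

Using $2\ell$ further input bits $v_1,\dots,v_{2\ell}$, define $g=1$ exactly when $\mathcal S$ occurs and
$$\xi<2^{r-1}+\sum_jV_j\,v_1\cdots v_j .$$
The right side is an integer in $[0,2^r]$. Therefore
$$R_g(p_e)=\sigma_e\big(\tfrac12+2^{-r}V(p_e)\big).$$
With $W$ in place of $V$, this expression equals $1/2$. By (6), the error is at most $2^{-r}\ell2^{-L}\le2^{-L}$. The function $g$ has $O(\ell)=O(Ab)$ inputs and a circuit of size $\mathrm{poly}(\ell)$. $\square$

#### Proof of Lemma 8

Put $w(z)=(z(1-z))^5$. Let $Q\in\mathbb Z[w]$ be the minimal polynomial of $w(p)$, and let $d$ be its degree. Note that $Q(0)\ne0$. We choose a large integer $C$ and then a small $\varepsilon>0$, both depending only on $p$. Set
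$$r=\lfloor k/(20C)\rfloor,\qquad m=Cr,\qquad s=\lfloor\varepsilon r\rfloor,$$
and take $k$ large, so that $1\le s<r$.

*Step 1: profiles.* Reserve $2m$ blocks of five pairs among the $k$ bits. Call a block active if all five of its pairs are unequal. Under $\mu_z$, this has probability $u=32w(z)$. We regard polynomials in $w$ also as polynomials in $u$.

Every polynomial of degree at most $2m$ equals $\mathbb E\,\phi(J)$, with $J\sim\mathrm{Bin}(2m,u)$, for a unique function $\phi$. We call $\phi$ its *profile*. For $i+i'\le2m$, consider $\binom{i+i'}{i}u^i(1-u)^{i'}$. Its profile at $J$ is the probability that a random $J$-subset of $[2m]$ meets $[i+i']$ in exactly $i$ points. This lies in $[0,1]$ and vanishes for $J<i$.

*Step 2: a real solution.* Let
$$E(u)=\sum_{i<r}\binom mi u^i(1-u)^{m-i}.$$
The profile of $1-E$ is the probability that a random $J$-subset of $[2m]$ meets $[m]$ in at least $r$ points. It vanishes for $J<r$, and it lies in $[3^{-r},1]$ for $J\ge r$.

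Let $Y$ be $Q^{s+1}$ times the Taylor polynomial of $Q^{-s-1}$ at zero of degree $r-1$. Then $Y=1+\sum_{j\ge r}y_ju^j$. Cauchy's estimates give $\sum_j|y_j|\le C_1^r$, where $C_1$ depends only on $p$. Choose $C\ge\max(16C_1,d+1,5)$, so that $\deg Y\le m$.

For $i<r\le j$, we have $\binom{m+j}{i+j}\ge\binom{m+r}{i+r}\ge\binom mi(C/2)^r$. Hence the profile of $E\cdot(Y-1)$ vanishes for $J<r$ and has absolute value at most
$$\sum_{i<r}\sum_{j\ge r}|y_j|\binom mi\Big/\binom{m+j}{i+j}\le r(2C_1/C)^r\le4^{-r}.$$

Set $F_*=(1-EY)/4$. It has degree at most $2m$, is divisible by $w^r$, and is congruent to $1/4$ modulo $Q^{s+1}$. For $J\ge r$, its profile lies between $(3^{-r}-4^{-r})/4$ and $(1+4^{-r})/4$.

*Step 3: an integer solution.* Let $\Lambda=\mathrm{lcm}(1,\dots,2m)\le16^m$. Consider the following integer polynomials in $w$:
$$w^iQ^{s+1}\quad(r\le i<m),\qquad\Lambda\int_0^wv^iQ(v)^s\,dv\quad(m-1\le i\le2m-1-sd).$$
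There are at most $2m$ of them. Each has degree at most $2m$ and a derivative divisible by $Q^s$. Since $w=u/32$, each has a profile that vanishes for $J<r$ and is bounded in absolute value by $\|Q\|_1^{s+1}32^{-r}$.

Their real span contains $F_*$. Indeed, because $Q(0)\ne0$, subtracting a combination of the first family from $F_*$ leaves a multiple of $w^m$. This remainder is still congruent to $1/4$ modulo $Q^{s+1}$. Its derivative is therefore divisible by $w^{m-1}Q^s$, so the remainder lies in the span of the second family.

Round the coefficients in this representation of $F_*$ to multiples of
$$N=\binom ks\cdot\mathrm{lcm}(1,\dots,s)\cdot\big\lceil(c_0k/s)^{c_0s}\big\rceil,$$
and call the result $F$. For small $\varepsilon$ and large $k$, each of $N$, $\|Q\|_1^{s+1}$, and $2m$ is at most $2^r$. Rounding thus changes the profile by at most $4^{-r}$. Consequently $F\in N\mathbb Z[w]$ and $Q^s\mid F'$. The profile $\phi$ of $F$ vanishes for $J<r$ and lies in $(0,1/2]$ for $J\ge r$.

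*Step 4: a Boolean function.* Let $J(x)$ count the active blocks of $x$. Then
$$F(w(z))=\sum_{j=0}^ka_jz^j(1-z)^{k-j},\qquad a_j=\sum_{|x|=j}\phi(J(x)).$$
The $a_j$ lie in $[0,\frac12\binom kj]$, are not all zero, and vanish for $j<5r$. They are multiples of $N$, because $F(w(z))\in N\mathbb Z[z]$ has degree at most $k$.

For $i\le s$, the number $\binom ki$ divides $\binom ks\binom si$, and $\binom si$ divides $\mathrm{lcm}(1,\dots,s)$. Hence $\binom ki\mid N$, and Lemma 2 applies to every nonzero $a_j$. Let $f$ be the indicator of the union of the resulting families. It is nonconstant, and $R_f(z)=F(w(z))$.

For $|S|\le s$, Lemma 2 shows that $\mathbb E_{\mu_p}[f\,x^S]$ depends only on $|S|$. The same is therefore true of $\hat f(S)$. Since $Q^s\mid F'$, the first $s$ derivatives of $R_f$ vanish at $p$. Identity (1) now gives $\hat f(S)=0$ for $1\le|S|\le s$. $\square$
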